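\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\N}{\boldsymbol{N}}
\newcommand{\mut}{\widetilde{\boldsymbol{\mu}}}
\newcommand{\muh}{\widehat{\boldsymbol{\mu}}}
\newcommand{\mub}{\overline{\boldsymbol{\mu}}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\ga}{\gamma}
\newcommand{\vep}{\varepsilon}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Inverse Sampling of Bounded Variables under Convex Loss:\\
When Are Bernoulli Variables the Worst Case?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse sampling draws i.i.d.\ variables with values in $[0,1]$ until their sum reaches a threshold $\ga$. We ask
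whether Bernoulli variables are the worst case for this scheme when the relative error of the estimated mean is
measured by a convex loss. For estimators that use only the sample size, they are not. The minimax relative mean
square error of such estimators is $\ga^{-1}+(C+o(1))\ga^{-3/2}$, where $C\approx0.149$ is determined by a theta
function, whereas Bernoulli variables give $\ga^{-1}+O(\ga^{-2})$. For the average of all samples but the last,
Bernoulli variables are the worst case, for every mean and every convex loss, if and only if $\ga$ is an integer.
This gives the exact minimax risk and a minimax estimator for every convex loss and every integer threshold. We
also extend the variance bound of Mikulski and Smith to all bounded variables and confirm a conjecture of Mendo.
\end{abstract}

\section{Introduction}

Many Monte Carlo computations come down to finding the mean $\mu$ of a random variable with values in $[0,1]$.
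When the order of magnitude of $\mu$ is unknown, it is the relative error that matters, and no sample size chosen
in advance can control it. Inverse sampling lets the data choose: one draws samples until their sum reaches a
threshold $\ga$, and estimates $\mu$ from the number $\n$ of samples drawn.

The scheme goes back to Haldane \cite{Haldane} for Bernoulli variables. Dagum, Karp, Luby and Ross \cite{Dagum}
and Cheng \cite{Cheng} applied it to general bounded variables with the estimator $\ga/\n$. Chen \cite{Chen} gave
rigorous explicit thresholds for both $\ga/\n$ and $(\ga-1)/(\n-1)$. These works bound the probability of a large
relative error. Chen's threshold is smaller for Bernoulli variables than for general ones, but since both are
only sufficient, this does not tell which case is harder.

For Bernoulli variables and integer $\ga$, several sharp bounds on expected losses are known. Mikulski and Smith
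\cite{MS} showed that the relative variance of $(\ga-1)/(\n-1)$ is below $1/(\ga-2)$; see \cite{PS} for a
refinement. Mendo \cite{Mendo09} obtained the sharp bound for the mean absolute error, and mentioned other
distributions as a possible extension. In \cite{Mendo12} he found the best risk attainable as $\mu\to0$ for
general losses, derived a minimax estimator for squared error, and stated the corresponding result for absolute
error as a conjecture. Huber \cite{Huber} constructed a randomized estimator whose ratio to $\mu$ has an inverse
gamma distribution. It applies to bounded variables after each sample has been rounded at random to $0$ or $1$,
which gives up any benefit from a small variance.

With a fixed sample size, the Bernoulli case controls all others. By the convexity argument of Hoeffding
\cite{Hoeffding}, the expectation of a convex function of the sample mean is largest, for given $\mu$, when the
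samples are Bernoulli. In this paper we ask whether this principle survives inverse sampling. Hoeffding's argument
does not carry over, because rounding the samples changes the time at which sampling stops.

The answer depends on the estimator. For the estimators of \cite{Chen,Cheng,Dagum} the principle fails, and we
determine the size of the failure under squared error. It costs about $0.149\sqrt{\ga}$ additional units of
threshold, and no other function of $\n$ avoids this cost. On the other hand, the principle holds without any
error term for the average of the first $\n-1$ samples, provided that $\ga$ is an integer. This estimator and its
unbiasedness are due to Pathak \cite{Pathak}; see also Kremers \cite{Kremers}. What we add are the comparison
inequalities and the variance bound, and with them the solution of the minimax problem over all distributions on
$[0,1]$.

Section 2 states the results for bounded variables, and Section 3 specializes them to Bernoulli variables.
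Section 4 gives an example and Section 5 concludes. The three theorems are proved in Appendices A, B and C.

We use the following notation. The standard normal density is $\phi$, and $\Gamma_k$ is a gamma variable with
shape $k$ and scale $1$. We write $x_+=\max(x,0)$ and $\fr{x}=x-\lfloor x\rfloor$, and $\E[W;A]$ is the
expectation of $W$ times the indicator of $A$. The \emph{convex order} $W\cx W'$ means that
$\E[f(W)]\le\E[f(W')]$ for every convex $f$. For nonnegative variables with the same finite mean, this is
equivalent to $\E[(W-c)_+]\le\E[(W'-c)_+]$ for all $c>0$ \cite[Section 3.A]{SS}. For positive variables it extends
by monotone convergence to functions that are convex only on $(0,\infty)$. A \emph{convex loss} is a convex
function $\ell:(0,\infty)\to[0,\infty)$ that tends to infinity at infinity. We set
$\ell(0)=\ell(0+)\in[0,\infty]$.

\section{General Inverse Sampling}

Let $\F$ be the class of distributions on $[0,1]$ whose mean lies in $(0,1)$. Let $X,X_1,X_2,\dots$ be i.i.d.\
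with distribution $F\in\F$, mean $\mu$ and variance $\sigma^2$. Put $S_m=X_1+\dots+X_m$ and $\Xb_m=S_m/m$. For
$\ga>1$, define
\[
\n=\min\{m:S_m\ge\ga\},\qquad
\mut=\frac{\ga}{\n},\qquad \muh=\frac{\ga-1}{\n-1},\qquad \mub=\frac{S_{\n-1}}{\n-1}.
\]
The first two estimators are those of \cite{Chen}. The third coincides with $\muh$ when $X$ is Bernoulli and
$\ga$ is an integer. Wald's identity gives
\begin{equation}\label{asn}
\frac{\ga}{\mu}\le\E[\n]<\frac{\ga+1}{\mu},
\end{equation}
so $\ga$ measures the cost of sampling. (The upper bound $\ga/\mu+1$ quoted in \cite{Chen} is too small. It fails
for Bernoulli variables with $\ga=3/2$ and $\mu<1/2$.)

We begin with estimators that depend on the sample size alone. Among Bernoulli variables, the largest relative
mean square error of $\muh$ is $\ga^{-1}+O(\ga^{-2})$. Over $\F$, a term of order $\ga^{-3/2}$ appears.

\begin{theorem}\label{T1}
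Let
\begin{equation}\label{defC}
C=\max_{s>0}\left[s-4\sum_{i=0}^\infty\phi\left(\frac{2i+1}{2s}\right)\right]\approx0.149 .
\end{equation}
As $\ga\to\infty$ through real values, we have the following.

(I) $\displaystyle\sup_{F\in\F}\Var(\mu\n)=\ga+(C+o(1))\sqrt{\ga}$.

(II) $\displaystyle\sup_{F\in\F}\E\left[\left(\frac{\mut}{\mu}-1\right)^2\right]
=\frac1\ga+\frac{C+o(1)}{\ga^{3/2}}$, and the same holds for $\muh$.

(III) $\displaystyle\inf_g\,\sup_{F\in\F}\E\left[\left(\frac{g(\n)}{\mu}-1\right)^2\right]
=\frac1\ga+\frac{C+o(1)}{\ga^{3/2}}$, where $g$ ranges over all real functions on the positive integers.
\end{theorem}

The proof is in Appendix A. Statement (I) concerns the variance of a renewal count. For one fixed, sufficiently
regular $F$, renewal theory gives $\Var(\mu\n)=\ga\sigma^2/\mu+O(1)$ \cite{Smith}, and $\sigma^2/\mu<1$. The excess
$C\sqrt\ga$ therefore cannot be read off from that expansion.

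Informally, the worst distributions look as follows. Let $X$ be a tiny constant plus a rare jump of size nearly
one, and let the constant carry a fraction $d$ of the mean. If $d$ is a small multiple of $\ga^{-1/2}$, the
constants add up to less than one unit across the likely range of $\n$. Sampling then nearly always ends at the
same jump, whose index is about $(1-d)\ga$, so a part $d\ga$ of the threshold is wasted. The series in
(\ref{defC}) accounts for the exceptions, and the worst choice is $d\approx0.168\,\ga^{-1/2}$. The main work of
the proof is to show that no other distribution does more harm.

The estimator $\mub$ differs from $\muh$ only in that the numerator $\ga-1$ is replaced by the observed sum
$S_{\n-1}\in[\ga-1,\ga)$. This is enough to remove the effect. We write $\mub_\ga(X)$ when the threshold and the
sampled variable need to be shown.

\begin{theorem}\label{T2}
Let $\ga>1$, let $X$ and $Y$ have distributions in $\F$, and let $B$ be a Bernoulli variable with mean
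$\mu=\E[X]$. The unbiased estimator $\mub$ has the following properties.

(I) If $X\cx Y$, then $\mub_{\ga+1}(X)\cx\mub_\ga(Y)$.

(II) For every integer $k\ge2$,
\[
\mub_k(X)\;\cx\;\mub_k(B)\;\cx\;\frac{(k-1)\mu}{\Gamma_k}.
\]

(III) If $\ga$ is not an integer, then $\mub_\ga(X)\cx\mub_\ga(B)$ fails for some $X$. Moreover, (I) becomes false
if $\ga+1$ is replaced by $\ga+a$ with a constant $a\in[0,1)$.

(IV) For every real $\ga\ge3$,
\[
\Var(\mub_\ga(X))\le\frac{\sigma^2\mu}{\ga-2}.
\]
\end{theorem}

The proof is in Appendix B. Since $\sigma^2\le\mu(1-\mu)$, statement (IV) contains the bound of Mikulski and
Smith. Together with (\ref{asn}) it gives $\E[\n]\Var(\mub)\le\frac{\ga+1}{\ga-2}\,\sigma^2$. Thus, for every
$F$, the product of cost and variance is at most $\frac{\ga+1}{\ga-2}$ times that of a sample mean of fixed size.

Statement (II) solves the minimax problem for all convex losses at once.

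\begin{theorem}\label{T3}
Let $\ga=k\ge2$ be an integer and let $\ell$ be a convex loss.

(I) For every $c\ge0$,
$\displaystyle\ \sup_{F\in\F}\E\left[\ell\left(\frac{c\,\mub}{(k-1)\mu}\right)\right]=\E[\ell(c/\Gamma_k)]$.

(II) The function $c\mapsto\E[\ell(c/\Gamma_k)]$ has a minimizer $c^*\in[0,\infty)$. Every nonnegative estimator
$\boldsymbol\delta$ based on $X_1,\dots,X_{\n}$, randomized or not, satisfies
\[
\sup_F\E[\ell(\boldsymbol\delta/\mu)]\ge\E[\ell(c^*/\Gamma_k)],
\]
even if $F$ ranges only over Bernoulli distributions. Hence $c^*\mub/(k-1)$ is minimax over $\F$.
\end{theorem}

The proof is in Appendix C. For $\ell(x)=x-1-\ln x$ we have $c^*=k-1$, so $\mub$ itself is minimax. For
$\ell(x)=(x-1)^2$ we have $c^*=k-2$, and the minimax risk is $1/(k-1)$. The three theorems therefore determine the
following thresholds.

\begin{corollary}\label{C1}
Let $\vep\in(0,1)$, and suppose that the relative mean square error must be at most $\vep^2$ for all $F\in\F$. For
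an integer $\ga\ge2$, some estimator meets this requirement if and only if
\[
\boxed{\ga\ge\frac1{\vep^2}+1}
\]
and in that case $\frac{\ga-2}{\ga-1}\,\mub$ meets it. The unbiased estimator $\mub$ meets it for every real
$\ga\ge\vep^{-2}+2$. For estimators that are functions of $\n$, the infimum of the sufficient thresholds is
$\vep^{-2}+(C+o(1))\,\vep^{-1}$ as $\vep\to0$.
\end{corollary}

\section{Inverse Binomial Sampling}

When $X$ is Bernoulli with parameter $p$ and $\ga=k$ is an integer, the estimator in Theorem \ref{T3} is
$c^*/(\n-1)$. Under regularity conditions on $\ell$, Mendo \cite{Mendo12} proved that it is optimal in the limit
$p\to0$. Whether its limiting risk is an upper bound for all $p$ was examined there one loss at a time. Theorem
\ref{T3} settles this for every convex loss.

\begin{corollary}\label{C2}
In inverse binomial sampling with $k\ge2$ successes, $c^*/(\n-1)$ is minimax over $p\in(0,1)$ for every convex
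loss. In particular, if $c$ is the median of $\Gamma_{k-1}$, then
\[
\E\left[\left|\frac{c}{(\n-1)p}-1\right|\right]\le\frac{2e^{-c}c^{k-1}}{(k-1)!}\qquad\text{for all }p\in(0,1),
\]
and no estimator admits a smaller uniform bound.
\end{corollary}

To obtain the explicit form, note that
\[
\E\left[\left|\frac c{\Gamma_k}-1\right|\right]
=\frac{c}{k-1}\bigl(2\Pr\{\Gamma_{k-1}<c\}-1\bigr)-\bigl(2\Pr\{\Gamma_k<c\}-1\bigr).
\]
The derivative in $c$ is $(2\Pr\{\Gamma_{k-1}<c\}-1)/(k-1)$, so the minimum is at the median of $\Gamma_{k-1}$.
There the value is $2\Pr\{\Gamma_{k-1}<c\}-2\Pr\{\Gamma_k<c\}=2e^{-c}c^{k-1}/(k-1)!$.

The inequality of Corollary \ref{C2} was conjectured in \cite[Section 4.2]{Mendo12}. It needs only the second
comparison in Theorem \ref{T2}(II), which is a short consequence of Huber's construction \cite{Huber}. The first
comparison shows that the same bound holds for $c\,\mub/(k-1)$ and all bounded variables.

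\section{An Application Example}

Consider the simulation problem used as an illustration in \cite{Chen}. Blocks of $L$ bits are sent independently
over a channel, $X$ is the fraction of wrong bits in a block, and $\mu$ is the bit error rate. Suppose that we want
an unbiased estimate with relative standard deviation at most $0.1$. By Corollary \ref{C1}, it suffices to simulate
until $102L$ wrong bits have been counted, discard the last block, and report the observed error rate. No
assumption on the pattern of errors within a block is needed.

The accuracy improves by itself when the errors are less concentrated. Suppose that $L=100$, and that each block is
either received correctly or replaced by uniformly random bits. Then
$\sigma^2/\mu\le\E[X^2]/\mu=\frac12+\frac1{2L}=0.505$, and Theorem \ref{T2}(IV) bounds the relative standard
deviation by $0.072$. Huber's randomized estimator with $102$ successes has relative standard deviation exactly
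$0.1$. By (\ref{asn}), the expected costs of the two methods differ by less than one percent.

Sometimes part of the channel noise can be integrated out, so that $X$ is replaced by a conditional expectation.
By Theorem \ref{T2}(I), this cannot increase the risk for any convex loss if the threshold is raised by one.

\section{Concluding Remarks}

Whether Bernoulli variables are the worst case for inverse sampling depends on what is recorded. If only the
sample size is kept, general bounded variables require about $0.149\sqrt\ga$ more units of threshold for the same
mean square error. If the sum before the last sample is kept too and the threshold is an integer, the minimax risk
over all bounded variables equals the Bernoulli minimax risk for every convex loss.

The results have three limits. Theorem \ref{T1} is asymptotic, and its proof gives no rate for the $o(1)$ term.
The minimax statements compare estimators under the inverse sampling rule, and do not compare stopping rules.
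Finally, the indicator of a large relative error is not convex, so Theorem \ref{T3} does not apply to it.

\appendix

\section{Proof of Theorem 1}

Throughout this appendix, the constants in $O(\cdot)$ do not depend on $F$. Define
\[
R=S_{\n}-\ga\in[0,1),\qquad Z=\frac{\mu\n-\ga}{\sqrt\ga},\qquad
\kappa=\sqrt\ga\left(1-\frac{\sigma^2}\mu\right)\ge0,\qquad \Lambda=2\E[RZ]-\kappa .
\]
Lemmas \ref{Lmom} and \ref{Lexp} reduce the theorem to the study of $\Lambda$. Lemmas \ref{Lsaw} and \ref{Lkey}
bound $\Lambda$ from above. Lemmas \ref{Lscale} and \ref{Lcons} serve for the lower bounds.

\begin{lemma}\label{Lmom}
$\E[Z^8]$ and $\E[(\mut/\mu)^4]$ are bounded uniformly in $F\in\F$ and $\ga\ge5$.
\end{lemma}

\begin{proof}
For every real $t$, convexity gives $\E[e^{tS_m}]\le\exp(m\mu(e^t-1))$. Apply Markov's inequality with
$e^t=1/x$, taking $m=\lfloor x\ga/\mu\rfloor$ if $x\le1$ and $m=\lceil x\ga/\mu\rceil$ if $x\ge1$. This yields tail
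bounds of the kind proved in \cite{Chen}:
\[
\Pr\{\mu\n\le x\ga\}\le(xe^{1-x})^\ga\quad(0<x\le1),\qquad
\Pr\{\mu\n>x\ga+1\}\le(xe^{1-x})^\ga\quad(x\ge1).
\]
Since $x-1-\ln x\ge\frac{(x-1)^2}{2\max(1,x)}$, we get
$\Pr\{|Z|>y+1\}\le2\exp\bigl(-\frac{y^2}{2(1+y)}\bigr)$ for $y>0$. The first bound also gives
$\Pr\{\mut/\mu\ge y\}\le(e/y)^5$ for $y\ge e$. Integrating these tails proves the lemma.
\end{proof}

\begin{lemma}\label{Lexp}
For $\ga\ge5$, we have $\E[\mut/\mu-1]=O(\ga^{-1})$ and
\begin{align}
\Var(\mu\n)&=\ga+\Lambda\sqrt\ga+O(1),\label{e1}\\
\E[(\mut/\mu-1)^2]&=\ga^{-1}+(\Lambda-2\E[Z^3])\,\ga^{-3/2}+O(\ga^{-2}).\label{e2}
\end{align}
Formula (\ref{e2}) also holds for $\muh$.
\end{lemma}

\begin{proof}
We have $S_{\n}-\mu\n=R-\sqrt\ga Z$. Wald's two identities give $\sqrt\ga\,\E[Z]=\E[R]=O(1)$ and
\[
\E[(R-\sqrt\ga Z)^2]=\sigma^2\E[\n]=\frac{\sigma^2}\mu(\ga+\E[R])=\ga-\kappa\sqrt\ga+O(1).
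\]
Hence $\ga\E[Z^2]=\ga+\Lambda\sqrt\ga+O(1)$, and (\ref{e1}) follows.

Let $a=0$ for $\mut$ and $a=1$ for $\muh$. The estimator divided by $\mu$ equals $1/(1+U)$, where
\[
U=\frac{\sqrt\ga Z+a(1-\mu)}{\ga-a}.
\]
Since $\n\ge\ga$, we have $0<1/(1+U)\le\mut/\mu$. Now use the identities
\[
\frac1{1+U}-1=-U+\frac{U^2}{1+U},\qquad
\left(\frac1{1+U}-1\right)^2=U^2-2U^3+U^4\left(\frac2{1+U}+\frac1{(1+U)^2}\right).
\]
By Lemma \ref{Lmom} and the Cauchy--Schwarz inequality, the last terms of these identities have expectations
$O(\ga^{-1})$ and $O(\ga^{-2})$ respectively. Finally, $\E[U]=O(\ga^{-1})$,
$\E[U^2]=\ga^{-1}\E[Z^2]+O(\ga^{-2})$ and $\E[U^3]=\ga^{-3/2}\E[Z^3]+O(\ga^{-2})$.
\end{proof}

From now on, $G$ denotes a standard normal variable.

\begin{lemma}\label{Lsaw}
The maximum in (\ref{defC}) is positive and is attained at some $s^*>0$. For all $s\ge0$ and all real $u$,
\[
2\E[G\fr{u+sG}]-s\le C,
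\]
with equality for $u=\frac12$ and $s=s^*$.
\end{lemma}

\begin{proof}
Let $s>0$. Since $\E[G;G\ge x]=-\E[G;G<x]=\phi(x)$, summing over the jumps of the floor function gives
\[
\E[G\fr{u+sG}]=s-\sum_{i\in\mathbb Z}\phi\left(\frac{i-u}s\right).
\]
Put $q=e^{-2\pi^2s^2}$. Poisson summation and Jacobi's triple product give
\[
\sum_{i\in\mathbb Z}\phi\left(\frac{i-u}s\right)=s\sum_{j\in\mathbb Z}q^{j^2}\cos(2\pi ju)
=s\prod_{j\ge1}(1-q^{2j})\bigl(1+2q^{2j-1}\cos(2\pi u)+q^{4j-2}\bigr).
\]
Every factor is positive and is smallest at $u=\frac12$. So $2\E[G\fr{u+sG}]-s$ is largest at $u=\frac12$, where
it equals the function $f(s)$ in the brackets of (\ref{defC}). This function is continuous, and $f(s)/s\to1$ as
$s\downarrow0$. At $u=\frac12$ the theta series alternates and is at least $1-2q$, so
$f(s)\le s(4q-1)<0$ for $s\ge0.27$. Hence the maximum is positive and is attained. The case $s=0$ is trivial.
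\end{proof}

The function $\phi(a/s)$ is convex in $s$ as long as $a/s\ge\sqrt3$, so $f$ is concave on $(0,0.27]$. Solving
$f'(s)=0$ there gives $s^*\approx0.168$ and $C\approx0.149$.

\begin{lemma}\label{Lkey}
Consider a sequence of pairs $(\ga,F)$ along which $\ga\to\infty$ and $\kappa$ stays bounded. Then $Z\to G$ in
distribution, $\E[Z^3]\to0$, and $\limsup\Lambda\le C$.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence on which the claims hold. We therefore pass
to subsequences freely.

\emph{Step 1: continuous time.} Let $X_i$ arrive at the $i$-th point of an independent Poisson process of rate
$1/\mu$. Let $T$ be the arrival time of $X_{\n}$, and put $Z'=(T-\ga)/\sqrt\ga$. Given the samples, $T$ has mean
$\mu\n$ and variance $\mu^2\n$. Thus
\begin{equation}\label{pois}
\E[RZ']=\E[RZ],\qquad \E[(Z'-Z)^2]\le2\mu .
\end{equation}
Put $\eta=\ga^{-1/4}$. Call a sample \emph{large} if it exceeds $\eta$, and \emph{small} otherwise. Let
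$\lambda=\Pr\{X>\eta\}/\mu$ and $d=\E[X;X\le\eta]/\mu$. We have
\[
\frac\kappa{\sqrt\ga}=\mu+\frac{\E[X(1-X)]}\mu\ge\mu+(1-\eta)d+\eta\,\frac{\E[1-X;X>\eta]}{\mu}.
\]
Hence $\mu\to0$ and $d\to0$, and in particular $\lambda>0$ eventually. Let $\nu=\E[X\mid X>\eta]$. The last term
above is $\eta\lambda(1-\nu)$, so $\lambda(1-\nu)\to0$. Since $\lambda\nu+d=1$, it follows that $\lambda\to1$ and
$\nu\to1$. By the same inequality, we may assume that
\begin{equation}\label{slope}
\kappa\to\kappa_0,\qquad d\sqrt\ga\to s\le\kappa_0 .
\end{equation}

Let $\Pi(t)$ be the number of large samples that have arrived by time $t$. Let $V_1,V_2,\dots$ be their values,
and put $A_j=V_1+\dots+V_j$ with $A_0=0$. Let $D(t)$ be the sum of the small samples that have arrived by time
$t$. By the marking theorem, $\Pi$, $(V_j)$ and $D$ are independent. The process $\Pi$ is Poisson with rate
$\lambda$. The $V_j$ are i.i.d.\ with mean $\nu$ and variance at most $1-\nu$. The increment of $D$ over an
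interval of length $t$ has mean $dt$ and variance at most $\eta dt$.

\emph{Step 2: the overshoot as a function of the stopping time.} Put
\[
J(t)=\min\{j\ge0:A_j+D(t)\ge\ga\}.
\]
Then $\{T\le t\}=\{\Pi(t)\ge J(t)\}$. We claim that $\Pi(T)=J(T)$. Clearly $\Pi(T)\ge J(T)$. If $\Pi(T)\ge1$, then
$V_{\Pi(T)}\ge X_{\n}$, because $X_{\n}$ either is this large sample or is small. So
$A_{\Pi(T)-1}+D(T)\le S_{\n-1}<\ga$, which proves the claim.

For $z\ge-\sqrt\ga$, put
\[
t_z=\ga+z\sqrt\ga,\qquad \Delta(z)=D(t_z)-D(\ga),\qquad b_j=A_j+D(\ga)-\ga,\qquad H(z)=b_{J(t_z)} .
\]
Thus $H(z)$ is the smallest $b_j$ that is at least $-\Delta(z)$. The function $\Delta$ is nondecreasing, the
function $H$ is nonincreasing, and neither depends on $\Pi$. The claim gives
\begin{equation}\label{repr}
R=\Delta(Z')+H(Z').
\end{equation}

\emph{Step 3: three limits.} For fixed real $z$ and fixed $L>0$, the following hold in probability:
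\[
\text{(a)}\ \ \Delta(z)\to sz,\qquad
\text{(b)}\ \ \frac{J(t_z)-\lambda\ga}{\sqrt\ga}\to0,\qquad
\text{(c)}\ \sum_{j:\,|b_j|\le L}(1-V_{j+1})\to0 .
\]
For (a), the mean of $\Delta(z)$ is $zd\sqrt\ga$, and its variance is at most $\eta|z|d\sqrt\ga\to0$.

For (b), fix $\rho\ne0$ and let $j=\lfloor\lambda\ga+\rho\sqrt\ga\rfloor$. The variable $A_j+D(t_z)-\ga$ has mean
$\rho\nu\sqrt\ga+o(\sqrt\ga)$ and variance at most $j(1-\nu)+\eta dt_z=o(\ga)$. By Chebyshev's inequality,
$\Pr\{J(t_z)\le j\}$ tends to $1$ if $\rho>0$ and to $0$ if $\rho<0$.

For (c), the expected number of points $A_j$ in a fixed closed interval of length $2L$ is at most $(2L+1)/\nu$.
This follows by restarting the walk at its first visit to the interval and using Wald's identity. Now $D(\ga)$ is
independent of the walk, and $V_{j+1}$ is independent of $b_j$. So the nonnegative sum in (c) has expectation at
most $(1-\nu)(2L+1)/\nu\to0$.

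Realize all members of the sequence on one probability space. Along a subsequence, (a)--(c) hold almost surely for
all rational $z$ and all integers $L$. Fix an outcome of the variables $(V_j)$ and $D$ for which they hold, and let
$\Pr'$ and $\E'$ refer to the remaining randomness, that of $\Pi$. By monotonicity, (a) holds uniformly on compact
sets. The variable $\Pi(t_z)$ is Poisson with mean $\lambda\ga+\lambda z\sqrt\ga$, so (b) gives
\[
{\Pr}'\{Z'\le z\}={\Pr}'\{\Pi(t_z)\ge J(t_z)\}\to\Pr\{G\le z\}
\]
for rational $z$. Thus $Z'\to G$ in distribution under $\Pr'$, and hence also unconditionally. By (\ref{pois}),
$Z\to G$ in distribution, and Lemma \ref{Lmom} gives $\E[Z^3]\to0$. Note also that $J(\ga)\to\infty$ by (b), so
eventually $H(0)\in[0,1)$.

\emph{Step 4: the covariance.} Let $\psi(z)=z\chi(z)$, where $\chi$ is even, continuous and compactly supported,
takes values in $[0,1]$, and equals $1$ on $[-M,M]$. We show that
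\begin{equation}\label{cond}
\limsup\E'[R\,\psi(Z')]\le\sup_u\E[\psi(G)\fr{u+sG}].
\end{equation}

Suppose first that $s=0$, so that the right side is $0$. Since $H$ is nonincreasing,
$\psi(z)H(z)\le\psi(z)H(0)$. By (\ref{repr}),
\[
\E'[R\,\psi(Z')]\le\E'[\Delta(Z')\psi(Z')]+H(0)\,\E'[\psi(Z')]\to0 .
\]

Suppose next that $s>0$. Choose a subsequence, which may depend on the fixed outcome, along which the upper limit
in (\ref{cond}) is attained and $H(0)\to u\in[0,1]$. For each fixed integer $i$ we have
$|b_{J(\ga)+i}|\le|i|+1$, so (c) gives $V_{J(\ga)+i+1}\to1$. It follows that $b_{J(\ga)+i}\to u+i$ for each $i$.
Recall that $H(z')$ is the smallest $b_j$ that is at least $-\Delta(z')$. Therefore, whenever $z'\to z$ along the
sequence and $u+sz\notin\mathbb Z$,
\[
\Delta(z')+H(z')\to\fr{u+sz}.
\]
The exceptional values of $z$ are countable. By (\ref{repr}) and the extended continuous mapping theorem, the
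bounded variables $R\,\psi(Z')$ converge in distribution under $\Pr'$ to $\psi(G)\fr{u+sG}$. This proves
(\ref{cond}).

The right side of (\ref{cond}) is not random. By Fatou's lemma for bounded variables, (\ref{cond}) holds with $\E$
in place of $\E'$. Replacing $\psi(z)$ by $z$ changes the expectations on the two sides by at most $\E[Z'^2]/M$ and
$1/M$, and $\E[Z'^2]$ is bounded. Letting $M\to\infty$ and using (\ref{pois}), (\ref{slope}) and Lemma
\ref{Lsaw}, we obtain
\[
\limsup\Lambda\le2\sup_u\E[G\fr{u+sG}]-s\le C. \qedhere
\]
\end{proof}

The next lemma is a version of the classical averaging argument for invariant problems \cite{GS}. For Bernoulli
sampling, Mendo \cite[Theorem 3]{Mendo12} proves a bound of this type under different conditions on the loss.

\begin{lemma}\label{Lscale}
Let $T$ be a positive random variable. For small $\theta>0$, let $\mu_\theta$ be a positive number and $\n_\theta$
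a random positive integer. Suppose that $\mu_\theta/\theta\to1$ and
$\Pr\{\n_\theta\ne\lceil T/\theta\rceil\}\to0$ as $\theta\downarrow0$. Then, for every convex loss $\ell$ and
every function $g\ge0$,
\[
\sup_\theta\E[\ell(g(\n_\theta)/\mu_\theta)]\ge\inf_{c\ge0}\E[\ell(c/T)].
\]
\end{lemma}

\begin{proof}
Let $r$ be the left side, which we may assume finite. For $K>0$, the function $\ell_K=\min(\ell,K)$ is continuous
on the compact space $[0,\infty]$. Hence $\sup_x|\ell_K(bx)-\ell_K(x)|\to0$ as $b\to1$. Put $W=\ln T$ and
$c(y)=e^yg(\lceil e^y\rceil)$. For $\theta=e^{-v}$ we have $g(\lceil T/\theta\rceil)/\theta=c(v+W)/T$, and so
\[
r\ge\E[\ell_K(c(v+W)/T)]-o(1)\qquad(v\to\infty).
\]
Average over $v\in[M,2M]$ and substitute $y=v+W$ inside the expectation. This gives
\[
r\ge\frac1M\int_M^{2M}\E[\ell_K(c(y)/T)]\,dy-K\,\E[\min(1,|W|/M)]-o(1)\qquad(M\to\infty).
\]
Consequently $r\ge\E[\ell_K(c_K/T)]$, where $c_K$ minimizes $\E[\ell_K(c/T)]$ over $c\in[0,\infty]$. Let
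$c_\infty$ be a limit point of $c_K$ as $K\to\infty$. Since $\ell_K$ increases with $K$, we get
$r\ge\E[\ell_K(c_\infty/T)]$ for every $K$. Thus $c_\infty<\infty$, and monotone convergence gives
$r\ge\E[\ell(c_\infty/T)]$.
\end{proof}

\begin{lemma}\label{Lcons}
Fix $\ga>1$, $d\in[0,1)$ and $h\in(0,1]$, with $h<1$ if $d>0$. Let $\Pi$ be a Poisson process of rate $(1-d)/h$,
and define
\[
T=\inf\{t:dt+h\Pi(t)\ge\ga\},\qquad X_i=d\theta+h\,\mathbf 1\{\Pi(i\theta)>\Pi((i-1)\theta)\}.
\]
For small $\theta>0$, the $X_i$ are i.i.d.\ with a distribution in $\F$. As $\theta\downarrow0$,
\[
\mu/\theta\to1,\qquad \sigma^2/\mu\to h(1-d),\qquad \Pr\{\n\ne\lceil T/\theta\rceil\}\to0 .
\]
\end{lemma}

\begin{proof}
For small $\theta$ we have $d\theta+h\le1$. With $p=1-e^{-\theta(1-d)/h}$, the mean is $\mu=d\theta+hp$ and the
variance is $\sigma^2=h^2p(1-p)$. This gives the first two limits. With probability tending to one, no two points
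of $\Pi$ in $[0,T+1]$ are within distance $\theta$ of each other. In that case $S_m=dm\theta+h\Pi(m\theta)$ for
all $m\le\lceil T/\theta\rceil$, and so $\n=\lceil T/\theta\rceil$.
\end{proof}

\subsection{Proof of (I) and (II)}

For the upper bounds, take any sequence of pairs $(\ga,F)$ with $\ga\to\infty$. By Lemma \ref{Lmom}, $\E[RZ]$ and
$\E[Z^3]$ are bounded. Along a subsequence on which $\kappa\to\infty$, both $\Lambda$ and $\Lambda-2\E[Z^3]$ tend
to $-\infty$. Along a subsequence on which $\kappa$ is bounded, both have upper limit at most $C$ by Lemma
\ref{Lkey}. The upper bounds now follow from Lemma \ref{Lexp}.

For the lower bounds, let $\ga$ be large. Apply Lemma \ref{Lcons} with $h=1-\ga^{-2}$ and with $d$ chosen so that
\[
d\ga-\ga\in\tfrac12+\mathbb Z,\qquad |d\ga-s^*\sqrt\ga|\le\tfrac12 .
\]
Put $\xi=\ga/T-1$. For fixed $\ga$, we have $\mut/\mu-1\to\xi$ in probability as $\theta\downarrow0$, and by
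Lemma \ref{Lmom} the first two moments converge too. We can therefore choose $\theta=\theta(\ga)$ so small that
\begin{equation}\label{choice}
\left|\frac\theta\mu-1\right|\le\ga^{-2},\qquad \left|\frac{\sigma^2}\mu-h(1-d)\right|\le\ga^{-2},\qquad
\bigl|\E[\xi^j]-\E[(\mut/\mu-1)^j]\bigr|\le\ga^{-2}\quad(j=1,2).
\end{equation}
For the resulting distributions, $\kappa\to s^*$ as $\ga\to\infty$. Lemma \ref{Lkey} shows that $Z\to G$ in
distribution and $\E[Z^3]\to0$.

Let $Q$ be the number of indices $i\le\n$ with $X_i>d\theta$. Then $Q\le(\ga+1)/h$ and
$R=d\theta\n+Q-\ga^{-2}Q-\ga$. Since $R\in[0,1)$ and $d\theta\n=(d\ga+d\sqrt\ga Z)\,\theta/\mu$, the choice of $d$
and (\ref{choice}) give
\[
R=\fr{\tfrac12+s^*Z+\zeta},\qquad\text{where }\zeta\to0\text{ in probability}.
\]
By the continuous mapping theorem and Lemma \ref{Lmom}, $\E[RZ]\to\E[G\fr{\frac12+s^*G}]$. Hence $\Lambda\to C$ by
Lemma \ref{Lsaw}, and Lemma \ref{Lexp} gives the lower bounds. \qed

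\subsection{Proof of (III)}

The upper bound follows from (II). For the lower bound we may assume $g\ge0$, since replacing $g$ by $g_+$ does not
increase the risk. Keep $d$, $h$, $T$ and $\xi$ as above, and let $\theta$ vary. By Lemmas \ref{Lscale} and
\ref{Lcons}, the supremum of the risk of $g(\n)$ is at least
\[
\inf_{c\ge0}\E[(c/T-1)^2]=\frac{\Var(1/T)}{\E[1/T^2]}=\frac{\E[\xi^2]-(\E[\xi])^2}{1+2\E[\xi]+\E[\xi^2]} .
\]
By (\ref{choice}), Lemma \ref{Lexp} and the preceding subsection, $\E[\xi]=O(\ga^{-1})$ and
$\E[\xi^2]=\ga^{-1}+(C+o(1))\ga^{-3/2}$. The quotient therefore equals $\ga^{-1}+(C+o(1))\ga^{-3/2}$, and it does
not depend on $g$. \qed

\section{Proof of Theorem 2}

Since $\ga>1$, we have $\n\ge2$ and $S_{\n-1}\ge\ga-1>0$. As in \cite{Pathak}, we use the fact that the event
$\{\n=r\}=\{S_{r-1}<\ga\le S_{r-1}+X_r\}$ is invariant under permutations of $X_1,\dots,X_{r-1}$. It gives
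$\E[\mub;\n=r]=\E[X_1;\n=r]$, and summation over $r$ gives $\E[\mub]=\mu$.

The following lemma compares $\mub$ with an ordinary sample mean whose size depends on the level $c$. For
Bernoulli variables and $c=\mu$, a reduction to binomial probabilities appears in \cite{Mendo09}.

\begin{lemma}\label{Lsand}
Let $c>0$ and let $m$ be a positive integer.

(i) If $(m-1)c\le\ga-1$, then $\E[(\mub-c)_+]\le\E[(\Xb_m-c)_+]$.

(ii) If $S_m>mc$ implies $S_m\ge\ga$ almost surely, then $\E[(\mub-c)_+]\ge\E[(\Xb_m-c)_+]$.
\end{lemma}

\begin{proof}
Let $A$ be an event that is determined by $S_m$ and is contained in $\{S_m\ge\ga\}=\{\n\le m\}$. For $r\le m$, the
event $A\cap\{\n=r\}$ is invariant under permutations of $X_1,\dots,X_{r-1}$. The event $A$ itself is invariant
under permutations of $X_1,\dots,X_m$. Hence
\begin{equation}\label{sym}
\E[\mub;A]=\sum_{r=2}^m\E[X_1;A\cap\{\n=r\}]=\E[X_1;A]=\E[\Xb_m;A].
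\end{equation}

For (ii), take $A=\{S_m>mc\}$. Then $\E[(\Xb_m-c)_+]=\E[\mub-c;A]\le\E[(\mub-c)_+]$.

For (i), note that on $\{\n\le m\}$ we have $S_{\n-1}\ge\ga-1\ge(\n-1)c$, that is, $\mub\ge c$. So (\ref{sym})
gives
\[
\E[(\mub-c)_+;\n\le m]=\E[\Xb_m-c;\n\le m]\le\E[(\Xb_m-c)_+;\n\le m].
\]
For $r>m$, the event $\{\n=r\}$ is determined by $(S_{r-1},X_r)$, and $\E[\Xb_m\mid S_{r-1},X_r]=\Xb_{r-1}$.
Jensen's inequality gives
\[
\E[(\mub-c)_+;\n=r]\le\E[(\Xb_m-c)_+;\n=r].
\]
Adding these inequalities proves (i).
\end{proof}

We also use two standard facts \cite{Hoeffding,SS}. First, $X\cx B$, because a convex function lies below its
chord on $[0,1]$. Second, $X\cx Y$ implies $\Xb_m\cx\overline Y_m$ for the means of $m$ independent copies, as is
seen by replacing one summand at a time.

\subsection{Proof of (I)}

Fix $c>0$ and let $m=\lceil\ga/c\rceil$, so that $(m-1)c<\ga\le mc$. Apply Lemma \ref{Lsand}(i) to $X$ with
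threshold $\ga+1$, and Lemma \ref{Lsand}(ii) to $Y$ with threshold $\ga$. We obtain
\[
\E[(\mub_{\ga+1}(X)-c)_+]\le\E[(\Xb_m-c)_+]\le\E[(\overline Y_m-c)_+]\le\E[(\mub_\ga(Y)-c)_+].
\]
The two estimators have the same mean, so (I) follows. \qed

\subsection{Proof of (II)}

Fix $c>0$ and let $m=\lceil(k-1)/c\rceil$, so that $(m-1)c<k-1\le mc$. Lemma \ref{Lsand}(i) applies to $X$ with
threshold $k$. A sum of Bernoulli variables that exceeds $mc$ is an integer greater than $k-1$, so Lemma
\ref{Lsand}(ii) applies to $B$ with the same threshold. Thus
\[
\E[(\mub_k(X)-c)_+]\le\E[(\Xb_m-c)_+]\le\E[(\overline B_m-c)_+]\le\E[(\mub_k(B)-c)_+],
\]
which proves the first comparison.

For the second we use Huber's construction \cite{Huber}. Let $\N$ be the index of the $k$-th success, so that
$\mub_k(B)=(k-1)/(\N-1)$. Let $W$ be the $\N$-th point of an independent Poisson process of rate $1$. By thinning,
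$W$ is distributed as $\Gamma_k/\mu$. Given $\N$, it is a gamma variable with shape $\N$, and so
$\E[(k-1)/W\mid\N]=\mub_k(B)$. Jensen's inequality finishes the proof. \qed

\subsection{Proof of (III)}

Let $k=\lceil\ga\rceil>\ga$. Let $V$ be uniform on the two points $\ga/k$ and $1$, and let $X$ be the product of
$V$ and an independent Bernoulli variable with parameter $p$. Then $\mu=p\,\E[V]$. Any $k-1$ nonzero samples have
sum below $\ga$, and any $k$ have sum at least $\ga$. So $\n$ is the index of the $k$-th nonzero sample, and
$\mub_\ga(X)=(k-1)\overline V_{k-1}/(\n-1)$, where the mean $\overline V_{k-1}$ of the first $k-1$ nonzero samples
is independent of $\n$. Since $\E[\n]=k/p$,
\[
\E\left[\frac\mu{\mub_\ga(X)}\right]=\beta\,\frac{k-p}{k-1},\qquad
\text{where }\beta=\E[V]\,\E[1/\overline V_{k-1}]>1 .
\]
In the same way, $\E[\mu/\mub_\ga(B)]=(k-\mu)/(k-1)$. As $\beta$ does not depend on $p$, the first expectation is
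the larger one for small $p$. The function $1/x$ is convex, so $\mub_\ga(X)\cx\mub_\ga(B)$ fails.

Given $a\in[0,1)$, choose $\ga$ with $1<\ga\le\ga+a<2$, and take the example just constructed for the threshold
$\ga+a$. Then $X\cx B$ and $\mub_\ga(B)=\mub_{\ga+a}(B)$, so $\mub_{\ga+a}(X)\cx\mub_\ga(B)$ fails. \qed

\subsection{Proof of (IV)}

Since $\ga\ge3$, the events $E_m=\{\n=m+1\}$, $m\ge2$, exhaust the sample space up to a null set. Each $E_m$ is
invariant under permutations of $X_1,\dots,X_m$, and on $E_m$ we have $S_m\ge\ga-1\ge2$. For a given $m$, put
$y_i=X_i-\Xb_m$ and $Q_j=\sum_{i\le m}y_i^j$.

The average of $X_iX_j$ over distinct $i,j\le m$ is $\Xb_m^2-\frac{Q_2}{m(m-1)}$. Since $\mu^2=\E[X_1X_2]$, we
obtain the familiar variance formula (cf.\ \cite{Pathak})
\begin{equation}\label{var}
\Var(\mub)=\sum_{m\ge2}\E\bigl[\Xb_m^2-X_1X_2;E_m\bigr]=\sum_{m\ge2}\E\left[\frac{Q_2}{m(m-1)};E_m\right].
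\end{equation}
We treat $\sigma^2\mu=\E[\frac12(X_1-X_2)^2X_3]$ in the same way. Because $\sum y_i=0$,
\[
\sum_{i,j}\tfrac12(y_i-y_j)^2=mQ_2,\qquad \sum_{i,j}\tfrac12(y_i-y_j)^2(y_i+y_j)=mQ_3 .
\]
Also $S_m-X_i-X_j=(m-2)\Xb_m-(y_i+y_j)$. For $m\ge3$, the average of $\frac12(X_i-X_j)^2X_l$ over distinct
$i,j,l\le m$ is therefore
\[
\frac{(m-2)\Xb_m\,mQ_2-mQ_3}{m(m-1)(m-2)}=\frac1{m(m-1)}\left(S_mQ_2-\frac m{m-2}Q_3\right).
\]
On $E_m$ we have $y_i\le1-\Xb_m\le\frac{m-2}m$, and hence $\frac m{m-2}Q_3\le Q_2$. So the average is at least
$(S_m-1)\frac{Q_2}{m(m-1)}$, and
\[
\E\bigl[\tfrac12(X_1-X_2)^2X_3;E_m\bigr]\ge(\ga-2)\,\E\left[\frac{Q_2}{m(m-1)};E_m\right].
\]
This also holds for $m=2$, since on $E_2$ we have $X_1=X_2=1$ and both sides vanish. Summing over $m$ and using
(\ref{var}) gives $\sigma^2\mu\ge(\ga-2)\Var(\mub)$. \qed

\section{Proof of Theorem 3}

Statement (I) is trivial for $c=0$. For $c>0$, apply Theorem \ref{T2}(II) to the convex function
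$x\mapsto\ell\bigl(\frac{cx}{(k-1)\mu}\bigr)$. This shows that the risk never exceeds $\E[\ell(c/\Gamma_k)]$. For
the reverse inequality, use Lemma \ref{Lcons} with $d=0$ and $h=1$. The samples are then Bernoulli, $T$ is
distributed as $\Gamma_k$, and $\mu(\n-1)\to T$ in probability as $\theta\downarrow0$. By Fatou's lemma, the lower
limit of the risk is at least $\E[\ell(c/\Gamma_k)]$.

For (II), Fatou's lemma shows that $c\mapsto\E[\ell(c/\Gamma_k)]$ is lower semicontinuous on $[0,\infty)$ and
tends to infinity with $c$. So a minimizer $c^*$ exists. Now restrict $F$ to Bernoulli distributions. The
conditional distribution of the sample given $\n$ is then free of $\mu$, and so is
$g(m)=\E[\boldsymbol\delta\mid\n=m]$ for $m\ge k$. If some $g(m)$ is infinite, the risk of $\boldsymbol\delta$ is
infinite, because $\ell$ grows at least linearly. Otherwise Jensen's inequality gives
$\E[\ell(\boldsymbol\delta/\mu)]\ge\E[\ell(g(\n)/\mu)]$. By Lemmas \ref{Lscale} and \ref{Lcons}, again with $d=0$
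and $h=1$, the supremum of the right side over Bernoulli distributions is at least $\E[\ell(c^*/\Gamma_k)]$. By
(I), this is the largest risk of $c^*\mub/(k-1)$ over $\F$. \qed

\end{document}
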